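# The resolution limit of the perfect phylogeny mixture model on random trees with a fixed number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many trees can explain the same bulk sequencing data under the perfect phylogeny mixture (PPM) model. We ask how much of the true tree can nevertheless be recovered from a fixed number $n$ of samples, when frequencies above a detection limit $\varepsilon$ are observed exactly and the rest are masked.

The tree is drawn from Aldous's beta-splitting model with any $\beta>-2$, or is a uniform labeled tree, which behaves like $\beta=-3/2$. The abundance vectors of the mutants are i.i.d. and independent of the tree, with bounded density and finite variance. The number of mutants tends to infinity first, and then $\varepsilon\to0$.

For these ensembles we find the smallest frequency above which the phylogeny can be recovered exactly. If $n+5+4\beta>0$, it is $\varepsilon^{(n+5+4\beta)/(n+9+4\beta)}$ up to a polylogarithmic factor. If $n+5+4\beta=0$, it has order $(\log(1/\varepsilon))^{-1/2}$. If $n+5+4\beta<0$, it does not tend to zero. A polynomial-time algorithm gives the upper bounds, and the lower bounds hold for every estimator. In particular, three samples suffice to recover the phylogeny above any fixed frequency, and two suffice exactly when $\beta\ge-7/4$.

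## I. Introduction

Bulk sequencing reports how common each mutation is, but not which mutations occur together. The PPM model writes the matrix of mutation frequencies as $F=UM$, where $U$ encodes a tree of $q$ mutants and $M$ holds their abundances in $n$ samples. Finding such a factorization is NP-hard [2], and there are often many [3]. This multiplicity is called *degeneracy*.

Marangola, Sheikholeslami and Bento [1] proposed studying degeneracy over random ensembles of problems. Under a genericity assumption, they showed that the longitudinal conditions (LC) of [4] remove no solutions. They also introduced dynamic constraints (DC), which limit the change in abundances between samples. For a uniform random tree with Brownian abundances, they showed that the DC remove every alternative obtained by moving one leaf. That result uses continuous observation of all mutations, and [1] leaves distant trees and masked data open.

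An experiment has few samples and misses rare mutations, so the whole tree is out of reach. The question that remains is:

> Given $n$ samples and a detection limit $\varepsilon$, for which $f$ can one recover the exact phylogeny of all mutations of frequency at least $f$?

For example, let $\varepsilon=0.1$, and let the five largest frequencies in one sample be $1,\ 0.51,\ 0.49,\ 0.48,\ 0.46$. The path that lists them in decreasing order satisfies the PPM inequalities. However, the identity $1=0.51+0.49$ is evidence that the root branches. Each of $0.48$ and $0.46$ may then continue either lineage, because the side branch that would explain the drop is masked. A second sample can help, since consecutive mutations on one lineage share most of their carriers and therefore fluctuate together.

We show that these two effects determine the answer. Let $\beta$ be the balance parameter of the tree ensemble, and put

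$$
\kappa=\frac{n+5}{2}+2\beta,\qquad
f_*(\varepsilon)=\begin{cases}\varepsilon^{\kappa/(\kappa+2)},&\kappa>0,\\ (\log(1/\varepsilon))^{-1/2},&\kappa=0,\\ 1,&\kappa<0.\end{cases}\tag{1}
$$

For i.i.d. abundances and noiseless unmasked frequencies, with $q\to\infty$ before $\varepsilon\to0$, the threshold is $f_*$. When $\kappa>0$, our upper and lower bounds differ by a power of $\log(1/\varepsilon)$. Some values of $f_*$ follow.

| Tree | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|
| Yule or Kingman shape, $\beta=0$ | $\varepsilon^{3/5}$ | $\varepsilon^{7/11}$ | $\varepsilon^{2/3}$ |
| $\beta=-1$ | $\varepsilon^{1/3}$ | $\varepsilon^{3/7}$ | $\varepsilon^{1/2}$ |
| Uniform labeled tree, as in [1] | $(\log(1/\varepsilon))^{-1/2}$ | $\varepsilon^{1/5}$ | $\varepsilon^{1/3}$ |
| $\beta=-7/4$ | $1$ | $(\log(1/\varepsilon))^{-1/2}$ | $\varepsilon^{1/5}$ |

### A. Paper organization and summary of main results

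Sections II–IV give notation, background and related work. Section V proves the following, for the ensemble and order of limits in Section V-A.

- A polynomial-time algorithm recovers the phylogeny above the threshold (Theorem 1). Competing trees need not be close to the truth.
- Below the threshold every estimator fails, whatever constraints it uses (Theorem 2).
- Recovery above every fixed frequency needs one, two or three samples, depending on $\beta$ (Corollary 1).

Section VI concludes. The appendices prove the auxiliary lemmas.

## II. Notation

**Trees.** The true tree $T$ has nodes $[q]$ and root $r$. The parent of $v$ is $p(v)$. Its *clade* $\Delta v$ consists of $v$ and its descendants, and $s_v=|\Delta v|$. Two nodes are *incomparable* if their clades are disjoint.

**Abundances and frequencies.** The counts of mutant $v$ in the $n$ samples form $X_v\in(0,\infty)^n$. We set

$$Y_v=\sum_{w\in\Delta v}X_w,\qquad F_{v,t}=Y_{v,t}/Y_{r,t},\qquad x_v=F_{v,1}.$$

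Let $d=n-1$. The map $D:\mathbb R^n\to\mathbb R^d$ takes differences of consecutive coordinates. For $n=1$ it is zero.

**Intervals.** The length of $I$ is $|I|$. Intervals are called *disjoint* if their interiors are disjoint. The increment of a function $W$ over $I$ is $W(I)$.

**Constants.** We put $\gamma=-1-\beta$ and $\gamma_+=\max(\gamma,0)$, so that $\gamma<1$ and $\kappa=1+d/2-2\gamma$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\beta$, $n$ and the law of $X_v$.

## III. Background

### A. The PPM model with masked observations

Let $\mathcal V_f=\{v:x_v\ge f\}$. This set is closed under taking ancestors, so it spans a subtree $T_f$ of $T$. We observe the set $\mathcal V_\varepsilon$ and the rows $F_v$ for $v\in\mathcal V_\varepsilon$. We want to recover $T_f$ for a given $f\ge\varepsilon$.

A tree on the observed nodes is a *PPM solution* if every row $F_v$ dominates the sum of the rows of the children of $v$.

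### B. Beta-splitting trees and their limit

Fix $\beta>-2$. Starting from $[0,1]$, let each fragment independently break into left and right pieces, in proportions $\omega$ and $1-\omega$, at rate $\frac12\omega^\beta(1-\omega)^\beta d\omega$. This process is well defined even when its total rate is infinite [6], [7].

Let $\mathcal I$ be the closure of the set of all fragments, where intervals are compared through their endpoints. It is compact, and any two members are nested or disjoint. A *split* $(I;J,K)$ is a triple of nondegenerate members with $J,K$ disjoint and $I=J\cup K$. We call $I$ the parent and $J,K$ the children. The splits are exactly the breaks of the process, and an interval is a child in at most one split.

The nonempty traces of the fragments on $m$ independent uniform points form the *beta-splitting tree* [5], [6]. It is binary and has $q=2m-1$ nodes. A node with $m$ leaves sends $i$ of them to the left with probability

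$$\binom mi\frac{B(i+\beta+1,m-i+\beta+1)}{2\lambda_m},\qquad
\lambda_m=\frac12\int_0^1\big(1-\omega^m-(1-\omega)^m\big)\omega^\beta(1-\omega)^\beta d\omega.\tag{2}$$

We use the following standard properties [7].

**(P1)** The fragment containing a uniform point has length $e^{-\xi_t}$. Here $\xi$ is a driftless subordinator with Lévy density $\pi(y)=e^{-(\beta+2)y}(1-e^{-y})^\beta$. Its closed range is Lebesgue-null.

**(P2)** Several independent uniform points span a binary tree, with one edge above each vertex. An edge $e$ carries the nested intervals that contain exactly the points below $e$. Dividing their lengths by the largest one gives a null set $Z_e$. Given the tree and these sets, the proportions at the branch points are independent. A branch point separating $i$ points from $j$ points has proportion $\mathrm{Beta}(i+\beta+1,j+\beta+1)$. The leaf edges follow independent copies of $\xi$.

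**(P3)** Let $\mathcal U(dy)=\int_0^\infty\mathbb P(\xi_t\in dy)\,dt$. Summing over parents $I$ and their children $J$,

$$\mathbb E\sum_{(I,J)}g(|I|,|J|/|I|)=\int\mathcal U(dy)\,e^y\int_0^1g(e^{-y},\omega)\,\omega^\beta(1-\omega)^\beta d\omega\tag{3}$$

for $g\ge0$. In this formula, the families inside the children are independent rescaled copies of $\mathcal I$. The same branching property holds when each fragment is stopped on first falling below a fixed length.

We also need estimates on $\mathcal U$. Its mass on unit intervals is bounded. By [8, Prop. III.1], as $h\to0$,

$$\mathcal U[0,h]\asymp h^\gamma\quad(\gamma>0),\qquad \mathcal U[0,h]\asymp1/\log(1/h)\quad(\gamma=0).\tag{4}$$

On $(0,\infty)$, $\mathcal U$ has a density $u$ that is bounded above and away from zero on compact sets. For $\beta>0$ this follows from the renewal equation, because $\pi$ is integrable, bounded, continuous and positive. For $\beta\le0$, $\pi$ is completely monotone, and hence so is $u$ [9, Ch. 11]. Monotonicity and (4) then give

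$$u(y)\asymp y^{\gamma-1}\qquad(0<y\le2,\ \gamma>0).\tag{5}$$

Finally, the strong Markov property gives

$$\frac{\mathcal U(y,y+h]}{\mathcal U[0,h]}\le\mathbb P\big(\xi\text{ visits }(y,y+h]\big)\le\frac{\mathcal U(y,y+2h]}{\mathcal U[0,h]}.\tag{6}$$

## IV. Related work

The closest work is [1], from which we take the ensemble viewpoint and the comparison of consecutive samples. Qi, Pradhan and El-Kebir [3] bound the number of solutions of a given instance and study its dependence on $n$ by simulation. Jiao et al. [10] give the sum and crossing rules, which exclude trees through inequalities. TrAp [11] uses exact additive relations among frequencies to choose trees. The first step of our algorithm uses that idea, and the second applies a version of the DC to individual edges.

The counts $Y_v$ also form a linear structural equation model on a polytree. Results such as [12], [13] recover the whole graph from a number of samples that grows with its size. Here the number of samples is fixed and most variables are hidden.

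Our proofs reduce degeneracy to near-intersections of lineages. For $n=1$, the transition at $\gamma=1/2$ reflects the classical criterion for two stable regenerative sets to meet [14]. For $\kappa=0$ we use the first-intersection argument familiar from four-dimensional random walks [15]. The lower bound combines the second moment method with a switching argument.

## V. Main results

### A. The ensemble

**Assumption 1.** Either $T$ is a beta-splitting tree with $\beta>-2$ and uniformly permuted labels, or $T$ is uniform among rooted labeled trees on $[q]$. In the second case we set $\beta=-3/2$.

**Assumption 2.** The vectors $X_v$ are i.i.d. and independent of $T$. Their law does not depend on $q$, and it has a bounded density $\varphi$ and finite second moments.

Rescaling a sample does not change $F$, so we take $\mathbb EX_v=\mathbf 1$. Let $P_q(\varepsilon,f)$ be the supremum, over all estimators, of the probability of returning $T_f$. Estimators may know $q$ and the ensemble.

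*Discussion of the assumptions.* The samples may be dependent. Assumption 2 covers independent exponential counts, which give flat Dirichlet abundances. It also covers the Brownian ensemble of [1] at $n$ fixed distinct times. Indeed, from a starting point $x\in(0,1]$ the killed heat kernel is at most $Cxe^{-cy^2}$, and the survival probability is at least $cx$.

We always let $q\to\infty$ before $\varepsilon\to0$, and we give no rate in $q$. Frequencies differ between samples by order $q^{-1/2}$, so the benefit of extra samples relies on precise observation.

Order the children of each node, at random in the uniform case. List the nodes depth-first, using in-order for beta-splitting trees. Each clade then occupies an interval $I_v\subseteq[0,1]$ of length $s_v/q$. Put $\eta=q^{-1/20}$.

**Lemma 1.** *The ensembles can be coupled with $\mathcal I$ and an independent Brownian motion $W$ in $\mathbb R^n$, with nondegenerate covariance, so that almost surely:*

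*(a) $\{I_v\}\to\mathcal I$ in the Hausdorff metric;*

*(b) $\max_v|(Y_v-s_v\mathbf 1)/\sqrt q-W(I_v)|\to0$;*

*(c) if $\beta>-1$ and $(I_{p(b)},I_b)\to(I,J)$ along a subsequence, with $|J|>0$, then $J$ is a child of $I$.*

*Moreover, with probability tending to one:*

*(d) each clade $\Delta v$ has at most $\eta q$ nodes outside the clades of the two largest children of $v$.*

The proof is in Appendix A. By (b), for large $q$ and uniformly in $v$,

$$|x_v-s_v/q|\le\eta,\qquad \sqrt q\,DF_v=DW(I_v)-|I_v|\,DW([0,1])+o(1).\tag{7}$$

### B. Recovery above the threshold

The algorithm has a tuning parameter $\rho>0$. An observed node $v$ is *isolated above* if no observed $x_w$ lies in $(x_v,x_v+\rho]$. It is *isolated below* if none lies in $[x_v-\rho,x_v)$. Put $\theta=\sqrt{\varepsilon/q}\,\log(1/\varepsilon)$.

**Step 1.** Consider all $a\in\mathcal V_f$ isolated below and $b\in\mathcal V_{f/3}$ isolated above. Declare $a$ the parent of $b$ if some observed $w$ satisfies $|x_a-x_b-x_w|\le4\eta$.

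**Step 2.** For each remaining non-root $b\in\mathcal V_f$, consider the nodes $a$ that were not declared parents in Step 1 and that satisfy

$$0<x_a-x_b\le2\varepsilon,\qquad |DF_a-DF_b|\le\theta.$$

Declare the one with the smallest $x_a$ the parent of $b$.

The output consists of the declared edges within $\mathcal V_f$. For fixed $n$, this takes $O(|\mathcal V_\varepsilon|^3)$ arithmetic operations.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\kappa\ge0$. There are a constant $A$ and a function $\rho_0(\varepsilon)>0$ with the following property. Let $f=f(\varepsilon)\le1$ satisfy*

$$f\ge f_*(\varepsilon)\log^A(1/\varepsilon)\ \text{ if }\kappa>0,\qquad f/f_*(\varepsilon)\to\infty\ \text{ if }\kappa=0.$$

*Then, for any $0<\rho\le\rho_0(\varepsilon)$ not depending on $q$,*

$$\lim_{\varepsilon\to0}\limsup_{q\to\infty}\mathbb P(\text{the output differs from }T_f)=0.$$

Two lemmas, proved in Appendices B and C, control the two steps. The first rules out accidental sums.

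**Lemma 2.** *Almost surely, the following hold for every nondegenerate $K\in\mathcal I$.*

*(a) If $I$ is the parent or a child in a split and is disjoint from $K$, then $|I|\ne|K|$.*

*(b) If $I$ is the parent in some split, $J$ is a child in some split, and $|I|=|J|+|K|$, then $J$ is a child of $I$.*

A *$\delta$-collision* is a pair of disjoint $J,J'\in\mathcal I$, of lengths at least $f/2$, with

$$\big||J|-|J'|\big|\le\delta,\qquad |DW(J)-DW(J')|\le\sqrt\delta.$$

If $\beta>-1$, we also require each of $J,J'$ to have a sibling of length at most $\delta$.

**Lemma 3.** *For small $\delta$, the probability of a $\delta$-collision is at most*

$$
\begin{cases}C\delta+Cf^{-2}(\delta/f)^\kappa\log^C(1/\delta),&\text{if }\kappa>0\text{ and }f\ge\delta\log^3(1/\delta),\\ C\delta+Cf^{-2}/\log(1/\delta),&\text{if }\kappa=0\text{ and }f\ge\sqrt\delta.\end{cases}
$$

*Proof of Theorem 1.* Fix $\varepsilon$ small enough that $f>100\varepsilon$. We use the coupling of Lemma 1 and consider large $q$ for which (d) and (7) hold. A *$\zeta$-fork* is a node with two children whose clades have size at least $\zeta q$. By (a) and (d), for fixed $\zeta>0$, any subsequential limit of $\zeta$-forks and their two largest children is a split.

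*Step 1 declares only true edges.* Suppose it accepts $(a,b,w)$. Since $b$ is isolated above, $x_{p(b)}-x_b>\rho$. By (d), $p(b)$ is a $\rho/2$-fork. The largest child of $a$ lies in $\mathcal V_{f/3}$, and $a$ is isolated below, so $a$ is also a $\rho/2$-fork.

Suppose $a\ne p(b)$ for infinitely many $q$. Along a subsequence, $(I_a,I_b,I_w)\to(I,J,K)$, and this triple satisfies the hypotheses of Lemma 2(b). Hence $I_a$ and $I_{p(b)}$ both converge to $I$. This is impossible, because the intervals of distinct $\rho/2$-forks are disjoint or differ in length by at least $\rho/2$.

*Step 1 finds every large drop.* Only finitely many splits have both children of length at least $\varepsilon$. Let $m_\varepsilon$ be the minimum of $\big||I|-|K|\big|$, where $I$ belongs to such a split and $K\in\mathcal I$ is disjoint from $I$. By Lemma 2(a) and compactness, $m_\varepsilon>0$ almost surely. Choose $\rho_0<\varepsilon/2$ with $\mathbb P(m_\varepsilon\le\rho_0)\le\varepsilon$, and assume $m_\varepsilon>\rho_0$.

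For large $q$, every $\varepsilon$-fork is then isolated below, and its two largest children are isolated above. Comparable nodes cannot violate this, since the drop at the fork is at least $\varepsilon-2\eta$. Incomparable nodes cannot violate it, since $m_\varepsilon>\rho$.

Now let $a\in\mathcal V_f$ have a child $b\in\mathcal V_{f/3}$ with $x_a-x_b>2\varepsilon$. The other of its two largest children, $w$, has $s_w/q\ge2\varepsilon-3\eta$. So $w$ is observed, $a$ is an $\varepsilon$-fork, and $|x_a-x_b-x_w|\le4\eta$. Step 1 therefore declares the edge $(a,b)$.

*An error in Step 2 forces a collision.* By Lévy's modulus of continuity, the following event has probability tending to one as $\varepsilon\to0$:

$$\sup_{I\subseteq[0,1],\,|I|\le3\varepsilon}|DW(I)|+3\varepsilon|DW([0,1])|\le\tfrac14\sqrt\varepsilon\log(1/\varepsilon).$$

On this event, (7) shows that for large $q$ every true edge $(a,b)$ with $x_a-x_b\le2\varepsilon$ has $|DF_a-DF_b|\le\theta$.

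Let $b$ reach Step 2. Then $x_{p(b)}-x_b\le2\varepsilon$, so $p(b)$ has no other child in $\mathcal V_{f/3}$. Hence $p(b)$ was not declared a parent, and it is a candidate.

Any candidate $a'$ preferred to $p(b)$ is incomparable with $b$. Since $a'$ was not declared a parent, its largest child $b'$ has $x_{a'}-x_{b'}\le2\varepsilon$. Thus $b$ and $b'$ are incomparable, and

$$|x_b-x_{b'}|\le2\varepsilon,\qquad |DF_b-DF_{b'}|\le2\theta.$$

If this happens for infinitely many $q$, then (7) and Lemma 1(a),(c) give a $\delta$-collision with $\delta=9\varepsilon\log^2(1/\varepsilon)$. By the reverse Fatou lemma, the upper limit of the error probability is at most the collision probability plus a term that vanishes with $\varepsilon$. Lemma 3 finishes the proof, for $A$ large enough. ∎

### C. Degeneracy below the threshold

**Theorem 2.** *Let Assumptions 1 and 2 hold. If $f=f(\varepsilon)\ge\varepsilon$ and $f/f_*(\varepsilon)\to0$, then*

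$$\lim_{\varepsilon\to0}\limsup_{q\to\infty}P_q(\varepsilon,f)=0.$$

The proof exchanges the continuations of two lineages at places where both lose a masked side branch. Lemma 4 supplies many such places, and Lemma 5 gives the effect of an exchange on the likelihood. They are proved in Appendices D and E.

A *mark* is a split $(I;J,K)$ with

$$|J|>4f,\qquad \varepsilon/4<|K|<\varepsilon/2,\qquad |W(K)|<\sqrt\varepsilon.$$

Two marks are *close* if their parents are disjoint, $\big||J|-|J'|\big|<\varepsilon/8$, and $|DW(J)-DW(J')|<\sqrt{n\varepsilon}$.

**Lemma 4.** *If $f/\varepsilon\to\infty$ and $f/f_*(\varepsilon)\to0$ as $\varepsilon\to0$, then the number of close pairs of marks tends to infinity in probability.*

We give the estimator the counts $(Y_v)_{v\in\mathcal V_\varepsilon}$, which determine the observed frequencies. The *block* of an observed node $v$ consists of $v$ and the masked nodes whose nearest observed ancestor is $v$. Let $g_v$ be its size. Its total count is

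$$z_v=Y_v-\sum_{w\in\mathcal V_\varepsilon:\,p(w)=v}Y_w.$$

A *state* specifies $T_\varepsilon$ and the block sizes. For beta-splitting trees it also specifies the left–right order, and the size of each masked subtree attached to an observed node.

**Lemma 5.** *The posterior probability of a state is proportional to*

$$\prod_{v\in\mathcal V_\varepsilon}\psi(s_v)\,h_v.\tag{8}$$

*Given the data, $h_v$ depends only on $z_v$ and the sizes specified in the block of $v$. If $v$ has one observed child and $z_{v,1}<\varepsilon Y_{r,1}$, then*

$$h_v=\chi(g_v)\,\varphi^{*g_v}(z_v),\qquad \chi(g)\asymp g^\beta.$$

*For uniform trees, $\psi\equiv1$. For beta-splitting trees, such a $g_v$ is even, and*

$$\Big|\log\frac{\psi(s+2)}{\psi(s)}\Big|\le Cs^{-1-\gamma_+},\qquad \mathbb E\,\#\{v:s_v\ge fq\}\le Cf^{-1}q^{\gamma_+}\log q.\tag{9}$$

*Proof of Theorem 2.* Increasing $f$ makes recovery easier. Replacing $f$ by $\max(f,\sqrt{\varepsilon f_*})$, we may assume $f/\varepsilon\to\infty$.

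*The switch.* Let $b<b'$ in $\mathcal V_f$ be the only observed children of incomparable parents $a,a'$. Put

$$j=2\lfloor(Y_{b,1}-Y_{b',1})/2\rfloor.$$

The switch exchanges the positions of $b$ and $b'$, together with their clades, and replaces $(g_a,g_{a'})$ by $(g_a+j,g_{a'}-j)$. It leaves the data and the total size $q$ unchanged. Call the pair *good* if the result is a state whose weight (8) is at least $c_0$ times the original weight. The constant $c_0>0$ is fixed below. Let $N_q$ be the number of good pairs in the true state.

*Many good pairs prevent recovery.* Fix the data and the estimator's answer. Consider all states that agree with this answer, each together with one of its good pairs. Switching is injective on this collection. Indeed, $b$ and $b'$ are the two nodes whose new parents disagree with the answer, and the data determine $j$. Summing weights gives

$$P_q(\varepsilon,f)\le\mathbb P(N_q<k)+\frac1{c_0k}\qquad(k\ge1).\tag{10}$$

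*Close marks give good pairs.* Given a mark $(I;J,K)$, choose nodes whose intervals converge to $J$ and to $K$. Let $a$ be their last common ancestor, and let $b$ be its child on the side of $J$. A node whose interval converges to $I$ is eventually an ancestor of both chosen nodes. Hence $(I_a,I_b)\to(I,J)$.

Take two close marks, with corresponding edges $(a,b)$ and $(a',b')$. For large $q$, the nodes $b,b'$ lie in $\mathcal V_f$ and are the only observed children of their parents. By Lemma 1(b),

$$\varepsilon q/4<g_a<\varepsilon q/2,\qquad |z_a-g_a\mathbf 1|\le\sqrt{\varepsilon q},$$

and likewise for $a'$. Also,

$$|j|<\varepsilon q/8,\qquad |Y_b-Y_{b'}-j\mathbf 1|\le C\big(1+|D(Y_b-Y_{b'})|\big)\le C\sqrt{\varepsilon q}.$$

The switch adds $Y_b-Y_{b'}$ to $z_a$ and subtracts it from $z_{a'}$. So, before and after the switch, both blocks satisfy

$$\varepsilon q/8\le g\le5\varepsilon q/8,\qquad |z-g\mathbf 1|\le C\sqrt g,\qquad z_1<\varepsilon Y_{r,1}.$$

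Under Assumption 2, the densities of normalized sums converge uniformly to the Gaussian density [16, Thm. 19.1]. Therefore all four factors $\chi(g)\varphi^{*g}(z)$ are $\asymp(\varepsilon q)^{\beta-n/2}$.

The only other factors that change are the $\psi(s_v)$ for $a$, $a'$ and their ancestors. These sizes exceed $fq$, and each changes by at most $|j-(s_b-s_{b'})|=O(\sqrt q)$. By (9), the logarithm of the product of these factors changes by $o(1)$ in probability.

Thus there is a $c_0$, independent of $\varepsilon$ and $f$, for which

$$\limsup_{q\to\infty}\mathbb P(N_q<k)\le\mathbb P(\text{there are fewer than }k\text{ close pairs}).$$

Apply Lemma 4 in (10), and then let $k\to\infty$. ∎

**Remark 1.** Suppose a constraint computed from the data leaves at most $k$ candidates for $T_f$. Guessing among them shows that it retains the truth with probability at most $kP_q(\varepsilon,f)$. Below the threshold, therefore, no constraint can keep the degeneracy bounded and still retain the true tree with nonvanishing probability.

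### D. Consequences

Call $n$ *sufficient* if $\lim_{\varepsilon\to0}\liminf_{q\to\infty}P_q(\varepsilon,f)=1$ for every fixed $f\in(0,1)$.

**Corollary 1.** *Under Assumptions 1 and 2, $n$ is sufficient if and only if $n\ge-4\beta-5$. The least sufficient $n$ is one for $\beta\ge-3/2$, two for $-7/4\le\beta<-3/2$, and three for $-2<\beta<-7/4$.*

*Proof.* Theorem 1 covers $\kappa\ge0$. If $\kappa<0$ and $n$ were sufficient, recovery would succeed for some $f(\varepsilon)$ tending slowly to zero. This contradicts Theorem 2. ∎

The next corollary concerns the perfect-observation setting of [1].

**Corollary 2.** *Let $T$ be uniform, let the columns of $M$ be independent and uniform on the simplex, and let all of $F$ be observed. For fixed $n\ge1$ and $f>0$, the fraction of PPM solutions that agree with $T$ on $\mathcal V_f$ tends to one in probability as $q\to\infty$.*

*Proof.* For each tree, the map from the non-root rows of $M$ to those of $F$ has determinant one. The posterior is therefore uniform on the solutions. We may mask the data at any $\varepsilon$, so Corollary 1 gives estimators whose success probability tends to one. That probability is the expected fraction of solutions that agree with the estimate. Since the estimate equals $T_f$ with probability tending to one, the claim follows. ∎

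**Remark 2.** Recoverability does not mean that the PPM solution is unique. Let $\beta\ge-3/2$. Then disjoint nondegenerate members of $\mathcal I$ almost surely have different lengths. This follows from Lemma 2(a) if $\beta>-1$, and from Lemma 3 with $n=1$ otherwise. So for fixed $n$ and $\varepsilon$, the observed rows are totally ordered with probability tending to one. The path that lists them in order is then a PPM solution. Its abundances are positive, so it also satisfies the LC.

## VI. Conclusion and future work

For the ensembles studied here, the exponent $\kappa$ determines how tree balance, sample number and detection limit combine to limit reconstruction. Visible branchings are identified by additive relations. Ambiguity arises where two lineages pass close together while both lose masked side branches, and each further sample makes such encounters rarer.

Three questions remain. The first is whether the logarithmic factor in Theorem 1 can be removed. The second is the threshold when $\varepsilon$ decreases polynomially in $q$, where accidental sums can matter. The third is the effect of sequencing noise, which competes with the between-sample fluctuations used in Step 2.

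## Appendix A. Proof of Lemma 1

In traversal order, the $X_v$ are i.i.d. and independent of the tree. Their covariance is nondegenerate because they have a density. Donsker's theorem and Skorokhod representation give (b).

*Beta-splitting trees.* Sample the leaves from $\mathcal I$ as in Section III-B. Leaves and internal nodes alternate in the in-order listing, so the Glivenko–Cantelli theorem gives (a). Part (d) is immediate because the tree is binary.

If $\beta>-1$, then by (3) only finitely many fragments exceed any given positive length. Eventually both children of each of them contain sample points. This gives (c).

*Uniform trees.* The rescaled height process converges uniformly to a Brownian excursion $e$ [17], [18], and we may take the convergence to be almost sure. Consider the intervals $[l,l']$ with $e(l)=e(l')=\min_{[l,l']}e$.

The clade of $v$ ends just before the height next falls to that of $v$ or lower. So every limit of clades is such an interval. Conversely, an excursion interval above a level that is not a local minimum value is a limit of clades. These excursion intervals are dense in the family, because the local minimum values of $e$ are distinct.

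The excursion intervals form the Brownian fragmentation, which is a time change of the process with $\beta=-3/2$ [19]. Our arguments use only lengths and inclusions in $\mathcal I$, so its left–right order is immaterial. This gives (a).

For (d), let $t(m)=e^{-m}m^{m-1}/m!\asymp m^{-3/2}$. By Cayley's formula, the expected number of ordered triples of siblings with clade sizes $m_1,m_2,m_3$ is

$$m_0\,t(m_0)t(m_1)t(m_2)t(m_3)/t(q),\qquad m_0=q-m_1-m_2-m_3.$$

The sum over $m_1,m_2,m_3\ge q^{0.9}$ is at most $Cq^{3/2}q^{-4.05}q^2q^{1/2}=o(1)$. Each node has $\mathrm{Bin}(q-1,1/q)$ children, so with probability tending to one none has more than $q^{0.01}$. The quantity in (d) is then at most $1+q^{0.91}\le\eta q$. ∎

## Appendix B. Proof of Lemma 2

Take an infinite sequence of independent uniform points. Every split is a branch point of the tree spanned by the first $k$ points, once $k$ is large. Every nondegenerate interval eventually lies on an edge of that tree. So it suffices to fix $k$, the spanned tree, and the edges $e_I,e_J,e_K$ that carry the intervals. The parent in a split is then the smallest interval on its edge, and a child is the largest on its edge.

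Condition on the sets $Z_e$ of (P2). The vector $\omega$ of branch proportions still has a density. The lengths on edge $e$ form the set $c_e\mu_e(\omega)Z_e$. Here $c_e>0$ is fixed by the conditioning, and $\mu_e$ is the product of the factors $\omega_v$ or $1-\omega_v$ along the path to $e$.

For (b), write $|I|=\alpha\mu_{e_I}$ and $|J|=\alpha'\mu_{e_J}$, with $\alpha,\alpha'>0$ fixed. The equation $|I|=|J|+|K|$ requires

$$\frac{\alpha\mu_{e_I}(\omega)-\alpha'\mu_{e_J}(\omega)}{\mu_{e_K}(\omega)}\in c_{e_K}Z_{e_K}\setminus\{0\}.$$

The set on the right is null, and a nonconstant rational function of $\omega$ has an absolutely continuous law. So this event has probability zero unless

$$\alpha\mu_{e_I}=\alpha'\mu_{e_J}+\alpha''\mu_{e_K}$$

holds identically for some $\alpha''>0$.

Evaluate this identity at the points of $\{0,1\}^{k-1}$ that route all mass to a single leaf. If $L_e$ is the set of leaves below $e$, we obtain

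$$\alpha\mathbf 1_{L_{e_I}}=\alpha'\mathbf 1_{L_{e_J}}+\alpha''\mathbf 1_{L_{e_K}}.$$

Hence either the three edges coincide, or $L_{e_I}$ is the disjoint union of the other two sets. In the first case $|I|\le|J|$, which contradicts $|K|>0$. In the second case $e_J$ is directly below $e_I$, so $J$ is a child of $I$.

For (a), the edges $e_I$ and $e_K$ have disjoint leaf sets. So $\mu_{e_I}/\mu_{e_K}$ is nonconstant, and the same null-set argument applies. ∎

## Appendix C. Proof of Lemma 3

*Reduction to two lineages.* Consider collisions whose smaller length lies in $[s,2s]$, where $f/2\le s\le1/2$. If one exists, two independent uniform points fall in its two intervals with conditional probability at least $s^2$. So the collision probability at this scale is at most $s^{-2}$ times the probability of such a collision between the lineages of the two points.

Let the points separate into fragments of lengths $e^{-\sigma}=\ell\omega$ and $e^{-\sigma'}=\ell(1-\omega)$. By (P2), $\omega$ is $\mathrm{Beta}(\beta+2,\beta+2)$ and independent of $\ell$. Hence, given $\ell$, the difference $\tau=\sigma-\sigma'$ has density at most $Ce^{-(\beta+2)|\tau|}$.

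After the separation, the negative log-lengths follow $\sigma+\xi$ and $\sigma'+\xi'$, with $\xi,\xi'$ independent copies of the subordinator. Along the two lineages we can write $DW(J)=W_1(|J|)$ and $DW(J')=W_2(|J'|)$. Here $W_1,W_2$ are nondegenerate Brownian motions in $\mathbb R^d$, independent of each other and of the lengths. The process

$$G(y)=e^{y/2}\big(W_1(e^{-y})-W_2(e^{-y})\big)$$

is a stationary Ornstein–Uhlenbeck process.

Put $L=\log(1/s)$ and $h=9\delta\log^2(1/\delta)/s$, which is small by hypothesis. Let $S$ be the set of $y$ such that $\xi$ visits $(y,y+h]$. If $\gamma<0$, require instead that $\xi$ lands in $(y,y+h]$ by a jump of size at most $h$. Define $S'$ from $\xi'$ in the same way, and put

$$\mathcal Z=\{y\in(\sigma+S)\cap(\sigma'+S'):|G(y)|\le\sqrt h\},\qquad Z=\mathrm{Leb}(\mathcal Z\cap[L-2,L+2]).$$

Outside an event of probability $O(\delta^3)$, each $W_i$ varies by at most $\sqrt\delta\log(1/\delta)$ on every subinterval of $[0,2]$ of length $7\delta$. In that case, a collision between the lineages, with larger length $e^{-y_0}$, implies

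$$(y_0-\delta/s,\,y_0)\subseteq\mathcal Z\cap[L-2,L].\tag{11}$$

For $\gamma<0$, note that the splits with the small siblings occur after the separation, because both children of the separating split have length at least $s>\delta$.

*The mean of $Z$.* For any interval $Q$ of length five,

$$\mathbb E\,\mathrm{Leb}(S\cap Q)\le Ch^{1-\gamma},$$

with an extra factor $\log(1/h)$ if $\gamma=0$. For $\gamma\ge0$, integrate the upper bound in (6) and use (4). For $\gamma<0$, the expected number of relevant jumps is at most $C\int_0^h\pi\le Ch^{-\gamma}$, and each contributes length at most $h$.

Fix $\ell$ and restrict $\tau$ to $[i,i+1)$. Then $\sigma$ and $\sigma'$ each range over an interval of length at most one. So only $S\cap Q$ and $S'\cap Q'$ matter for $Z$, for two fixed intervals $Q,Q'$ of length five. By Fubini's theorem,

$$\int\mathrm{Leb}\big((\tau+(S\cap Q))\cap S'\cap Q'\big)\,d\tau=\mathrm{Leb}(S\cap Q)\,\mathrm{Leb}(S'\cap Q').$$

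The density bound for $\tau$ is summable over $i$, and $\mathbb P(|G(y)|\le\sqrt h)\le Ch^{d/2}$. Therefore

$$\mathbb EZ\le Ch^{2-2\gamma+d/2}=Ch^{1+\kappa},\tag{12}$$

with an extra factor $\log^2(1/h)$ if $\gamma=0$.

*The case $\kappa>0$.* The event (11) implies $Z\ge\delta/s$. By Markov's inequality, its probability is at most $C(\delta/s)^\kappa\log^C(1/\delta)$.

*The case $\kappa=0$.* Here $\gamma>0$. Take a deterministic grid of mesh $\delta/(2s)$ in $[L-2,L]$. On the event (11), some grid point lies in $\mathcal Z$. Let $y_*$ be the first one.

Apply the Markov property to $G$ at $y_*$, and to each lineage at its first passage above $y_*$. Both overshoots are at most $h$, and $|G(y_*)|\le\sqrt h$. By (4)–(6) and the Gaussian transition density, for $2h\le t\le1$,

$$\mathbb P(y_*+t\in\mathcal Z\mid\text{past})\ge c(h/t)^{2(1-\gamma)}(h/t)^{d/2}=ch/t.$$

So, given that $y_*$ exists, $Z$ has mean at least $ch\log(1/h)$. By (12), $y_*$ exists with probability at most $C/\log(1/h)\le C/\log(1/\delta)$.

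In both cases, add $O(\delta^3)$, multiply by $s^{-2}$, and sum over $s=2^if/2$ with $i\ge0$. ∎

## Appendix D. Proof of Lemma 4

*Independent fragments.* The hypotheses imply $f\to0$. Stop each fragment when its length first falls below $8f$. Keep the stopped fragments of length at least $6f$, and let $R$ be their total length.

The subordinator $\xi$ is nonlattice with finite mean, so its overshoot over a high level converges to the stationary overshoot law [20]. That law has a positive density. Hence $\mathbb ER\to c_1>0$. Two uniform points separate at a finite time and then evolve independently, so also $\mathbb ER^2\to c_1^2$. With probability tending to one, the number $N$ of kept fragments is therefore at least $c/f$. Condition on the stopped fragments. The families inside them, with their Brownian increments, are independent.

*Cells.* Put $H=f/\varepsilon$. Choose $\asymp H$ consecutive half-open windows of length $\varepsilon/8$ in $(4f,5f)$. Choose $\asymp H^{d/2}$ disjoint cubes of side $\sqrt\varepsilon$ in $[-\sqrt f,\sqrt f]^d$. A *cell* $\mathsf c$ is a window together with a cube. Let $N_i(\mathsf c)$ count the marks in the $i$th kept fragment with $(|J|,DW(J))\in\mathsf c$.

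Marks from different fragments in the same cell are close. It thus suffices to show that $Z\to\infty$ in probability, where

$$Z=\sum_{i<j}Z_{ij},\qquad Z_{ij}=\sum_{\mathsf c}N_i(\mathsf c)N_j(\mathsf c).$$

*First moment.* Apply (3) within one kept fragment and one window. The constraint on $|K|$ contributes $\asymp H^{-(\beta+1)}=H^\gamma$. The window contributes $\asymp H^{-1}$, since $u\asymp1$ on the relevant compact set. Given $\mathcal I$, the variables $W(K)$ and $DW(J)$ are independent Gaussians. Hence

$$\mathbb EN_i(\mathsf c)\asymp\alpha:=H^{\gamma-1-d/2},\qquad \mathbb EZ_{ij}\asymp\mu:=\alpha H^\gamma=H^{-\kappa}.$$

*Second moment.* Let $\Gamma_i(\mathsf c,\mathsf c')=\mathbb E[N_i(\mathsf c)N_i(\mathsf c')]$. Each counted $J$ is longer than half its fragment. So, of two counted marks in one fragment, one lies inside the interval $J$ of the other. By (P3), the expected number of counted marks inside a given one is at most $CH^\gamma$. Therefore

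$$\sum_{\mathsf c,\mathsf c'}\Gamma_i(\mathsf c,\mathsf c')\le C(H^\gamma+H^{2\gamma}).\tag{13}$$

If $\gamma\le0$, the same reasoning gives $\Gamma_i(\mathsf c,\mathsf c')\le C\alpha$. Then $\mathbb EZ_{ij}^2=\sum\Gamma_i\Gamma_j\le C\mu$.

If $\gamma>0$, fix two windows whose indices differ by $k$. By (3) and (5), the expected number of pairs of splits in these windows with the required sibling lengths is at most

$$CH^{\gamma-1}(1+k)^{\gamma-1}.$$

For two distinct such splits, the lengths $|J|$ differ by at least $c(1+k)\varepsilon$. Given $\mathcal I$, they therefore fall in two prescribed cubes with probability at most $CH^{-d/2}(1+k)^{-d/2}$. Including the diagonal terms, we obtain

$$\Gamma_i(\mathsf c,\mathsf c')\le C\alpha(1+k)^{\gamma-1-d/2},\qquad \sum_{\text{both cubes}}\Gamma_i(\mathsf c,\mathsf c')\le CH^{\gamma-1}(1+k)^{\gamma-1}.$$

Multiply these bounds and sum over the windows. Together with the case $\gamma\le0$, this gives, for every $\gamma$,

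$$\mathbb EZ_{ij}^2\le C\mu\Lambda,\qquad \Lambda=\sum_{0\le k\le8H}(1+k)^{-1-\kappa}.$$

For distinct $i,j,l$, independence and (13) give

$$\mathbb E[Z_{ij}Z_{il}]\le C\alpha^2(H^\gamma+H^{2\gamma})=C\mu^2(1+H^{-\gamma}).$$

Terms with disjoint index pairs are independent. Since $N\ge c/f$,

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le C\big(f^2H^\kappa\Lambda+f+fH^{-\gamma}\big).$$

The factor $\Lambda$ has order $1$, $\log H$ or $H^{-\kappa}$, according as $\kappa$ is positive, zero or negative. In each case $f/f_*\to0$ gives $f^2H^\kappa\Lambda\to0$. Since $\kappa\ge-2\gamma$, also $(fH^{-\gamma})^2\le f^2H^\kappa\to0$. Finally, $\mathbb EZ\ge cf^{-2}H^{-\kappa}\to\infty$. Chebyshev's inequality completes the proof. ∎

## Appendix E. Proof of Lemma 5

For a fixed state, the map from the block counts $(z_v)$ to the observed counts $(Y_v)$ has determinant one. Different blocks involve independent abundances. Given the data, the remaining requirement is that each masked subtree have first count below $\varepsilon Y_{r,1}$. This is a separate condition on each block, and it is automatic when $z_{v,1}<\varepsilon Y_{r,1}$. In that case the block count contributes the density $\varphi^{*g_v}(z_v)$. It remains to factor the prior.

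*Uniform trees.* By Cayley's formula, the number of trees consistent with a state is

$$(q-|\mathcal V_\varepsilon|)!\prod_v\frac{g_v^{\,g_v-2}}{(g_v-1)!}.$$

Since $\sum_vg_v=q$, this gives (8) with $\psi\equiv1$ and $\chi(g)=e^{-g}g^{g-1}/g!\asymp g^{-3/2}$.

*Beta-splitting trees.* The labeling contributes a factor that depends only on $q$ and $|\mathcal V_\varepsilon|$. Define

$$\chi(2m)=\frac{\Gamma(m+\beta+1)}{m!},\qquad \psi(1)=\chi(2),\qquad \psi(2m-1)=\frac{\Gamma(m+\beta+1)}{2\lambda_m\Gamma(m+2\beta+2)}\quad(m\ge2).$$

Multiplying (2) over the internal nodes shows that an ordered tree with $m$ leaves has probability $\chi(2m)^{-1}\prod_v\psi(s_v)$. So the sum of $\prod_v\psi(s_v)$ over the shapes of a masked subtree with $m$ leaves is $\chi(2m)\asymp m^\beta$. A block with one such subtree has $2m$ nodes. This proves (8).

Next, $\lambda_{m+1}-\lambda_m=B(m+\beta+1,\beta+2)=\Gamma(\beta+2)m^{\gamma-1}(1+O(1/m))$, and

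$$\frac{\psi(2m+1)}{\psi(2m-1)}=\frac{m+\beta+1}{m+2\beta+2}\cdot\frac{\lambda_m}{\lambda_{m+1}}.$$

The first factor is $1+\gamma/m+O(m^{-2})$. If $\gamma\le0$, the second is $1+O(1/m)$. If $\gamma>0$, then $\lambda_m=\Gamma(\beta+2)m^\gamma/\gamma+O(1)$, so the second is $1-\gamma/m+O(m^{-1-\gamma})$. This proves the first bound in (9).

By (2), a node with $m\ge2$ leaves gives each child at least $m/3$ leaves with probability at least $c/\lambda_m$. At most $C/f$ nodes with $s_v\ge fq$ can split this evenly. Hence the expected number of nodes with $s_v\ge fq$ is at most $C\lambda_q/f\le Cf^{-1}q^{\gamma_+}\log q$. ∎
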